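# Off-Policy Multi-Step Average-Reward Prediction via Extrapolated Differential TD(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Naik and Sutton's (2022) convergence theorem for linear Differential TD(λ) from on-policy data to data from any behavior policy that covers the target. Our algorithm reweights each update by a learned, signed combination of short importance-sampling products. On-policy, with λ < 1, it is exactly Differential TD(λ). For arbitrary features and Robbins–Monro step sizes, we prove almost-sure convergence to the target's exact reward rate and to its *on-policy* fixed point, with bounded correction weights. The theorem also covers λ = 1, where the factor in the error bound becomes 1. A step size that needs no knowledge of the problem gives error $o(t^{-1/2}\log^2 t)$. Two examples show that fixed nonnegative combinations cannot reach this rate, and that the length of history we use is of optimal order.

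**Keywords:** reinforcement learning; average reward; off-policy learning; eligibility traces; extrapolation

## 1 Motivation

Can an agent find out what a different way of life would be worth without ever adopting it? In reinforcement learning, this is off-policy prediction in a continuing problem. The agent has one stream of experience and sees the world through features. It wants the reward rate and the differential values of a policy that it does not follow.

The on-policy version is well understood. Tsitsiklis and Van Roy (1999) proved convergence and an error bound for a linear method with eligibility traces. Naik and Sutton (2022; see also Naik 2024) gave the corresponding theorem for Differential TD(λ), which follows Wan et al. (2021) in learning the reward rate from the TD error. Later on-policy work added finite-sample bounds and allowed dependent features (Zhang, Zhang & Maguluri 2021, Xie et al. 2025, Tian et al. 2026). Naik and Sutton left off-policy learning with function approximation to future work.

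Off-policy, even the tabular case is delicate. With step sizes that do not depend on state visit counts, Differential TD converges under extra conditions, such as a small reward-rate step size (Blaser et al. 2026), but its mean dynamics can be unstable in general (Antrobius & Zhang 2026). The update therefore has to change. Gradient methods restore stability with linear features, but their limit depends on the sampling distribution and need not give the true reward rate (Zhang, Wan, Sutton & Whiteson 2021). Methods that learn the ratio of stationary distributions must be able to represent it (Hallak & Mannor 2017). He et al. (2023) recover the on-policy fixed point of discounted TD(λ) at the level of expected updates. For the reward rate alone, with hidden states, Hu and Wager (2023) use importance-sampling products of growing length. Their estimator is consistent and minimax over a class with arbitrarily many states, but its error exponent is below 1/2 and tends to zero as mixing slows.

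This paper shows that all the conclusions of the on-policy theorem can be had off-policy, at a nearly parametric rate. The algorithm sees only features, rewards, and importance-sampling ratios, and the features need not represent anything exactly. At λ = 1 the same construction also removes the mixing factor from the error bound.

Our starting point is an observation of Dann et al. (2021). In a low-rank episodic MDP, expected rewards obey a linear recurrence, so a few importance-sampled terms can be extrapolated to a whole episode. We show that the entire expected TD(λ) update, trace included, obeys a recurrence in the *number of past actions corrected*. We then learn the extrapolation online from one trajectory, without knowing its order. The fit is a form of minimal polynomial extrapolation (Cabay & Jackson 1976), regularized as in Scieur et al. (2016). Wiedemann's (1986) random projection reduces it to a scalar problem.

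## 2 Background

Consider an MDP with finite sets of states $\mathcal S$, actions, and rewards. A stationary behavior policy $b$ generates $S_0,A_0,R_1,S_1,\dots$, and we wish to evaluate a stationary target policy $\pi$. Let $\mathbf P$ and $\mathbf r_\pi$ be the transition matrix and the expected one-step rewards under $\pi$.

**Assumption 1.** *$\mathbf P$ is irreducible and aperiodic.*

Let $\mathbf d_\pi$ be its stationary distribution and $\mathbf D\doteq\operatorname{diag}(\mathbf d_\pi)$. The reward rate is $r(\pi)\doteq\mathbf d_\pi^\top\mathbf r_\pi$. The centered differential value function $\mathbf v$ is determined by

$$(\mathbf I-\mathbf P)\mathbf v=\mathbf r_\pi-r(\pi)\mathbf 1,\qquad \mathbf d_\pi^\top\mathbf v=0. \tag{1}$$

**Assumption 2.** *If $\pi(a|s)>0$, then $b(a|s)>0$.*

The ratios $\rho_t\doteq\pi(A_t|S_t)/b(A_t|S_t)$ are then at most some $C\ge1$. The behavior chain has every transition that $\mathbf P$ has, so it too is irreducible and aperiodic. We denote its stationary distribution by $\mathbf d_b$.

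Each state has a feature vector $\mathbf x(s)\in\mathbb R^d$. These vectors are the rows of $\mathbf X$, and $\mathbf x_t\doteq\mathbf x(S_t)$. We make no assumption on $\mathbf X$. Define

$$\mathbf P^{(\lambda)}\doteq(1-\lambda)\sum_{j\ge0}\lambda^j\mathbf P^{j+1}\quad(\lambda<1),\qquad \mathbf P^{(1)}\doteq\mathbf 1\mathbf d_\pi^\top,$$

$$\mathbf L\doteq\mathbf I-\mathbf P^{(\lambda)}=\sum_{j\ge0}\lambda^j\mathbf P^j(\mathbf I-\mathbf P).$$

Note that $\mathbf L\mathbf 1=0$ and $\mathbf d_\pi^\top\mathbf L=0$. The Bellman operator of the λ-return is $T^\lambda\mathbf y\doteq\mathbf v+\mathbf P^{(\lambda)}(\mathbf y-\mathbf v)$. Let $\Pi$ be the $\mathbf D$-orthogonal projection onto the range of $\mathbf X$. An *on-policy fixed point* is a solution of

$$\Pi T^\lambda(\mathbf X\mathbf w)=\mathbf X\mathbf w,\qquad\text{equivalently,}\qquad \mathbf X^\top\mathbf D\mathbf L(\mathbf v-\mathbf X\mathbf w)=0. \tag{2}$$

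(Naik and Sutton print this equation without $\Pi$, which is needed when the values are not representable.)

Differential values matter only up to a constant, so we measure error by

$$\operatorname{Err}(\mathbf w)\doteq\min_{\sigma\in\mathbb R}\|\mathbf X\mathbf w-\mathbf v-\sigma\mathbf 1\|_{\mathbf D}=\|\mathbf v-\mathbf Q\mathbf X\mathbf w\|_{\mathbf D},\qquad \mathbf Q\doteq\mathbf I-\mathbf 1\mathbf d_\pi^\top.$$

Let $\Pi^\circ$ be the $\mathbf D$-orthogonal projection onto the range of $\mathbf Q\mathbf X$. Following Tsitsiklis and Van Roy (1999), the mixing factor is $\tau_\lambda\doteq\inf_{a>0}\|\Pi^\circ(\mathbf I-a\mathbf L)\|_{\mathbf D}$. We write $|\cdot|$ for the Euclidean norm and its operator norm.

Finally, a polynomial $c(\zeta)=\sum_kc_k\zeta^k$ acts on a sequence $E=(E_k)_{k\ge0}$ by $(c\cdot E)_j\doteq\sum_kc_kE_{j+k}$. It *annihilates* $E$ if $c\cdot E=0$. If some nonzero polynomial does so, then the annihilators are the multiples of one monic polynomial, the *minimal polynomial* of $E$.

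## 3 Extrapolated Differential TD(λ): Algorithm and Convergence

For $k\ge0$, define the importance-sampling product and the trace

$$W_{t,k}\doteq\prod_{j=0}^{\min(k,t)}\rho_{t-j},\qquad 
\mathbf z_{t,k}\doteq\begin{cases}\mathbf z_t&\text{if }\lambda<1,\\[2pt] \sum_{j=0}^{\min(k,t)}(\mathbf x_{t-j}-\mathbf x_0)&\text{if }\lambda=1.\end{cases}$$

Here $\mathbf z_t\doteq\lambda\mathbf z_{t-1}+\mathbf x_t$, with $\mathbf z_{-1}=0$, is the ordinary trace, which contains no ratios. Given finitely many coefficients $c_{t,k}$ with $\sum_kc_{t,k}=1$, the algorithm updates its weights and its reward-rate estimate by

$$\mathbf w_{t+1}\doteq\mathbf w_t+\alpha_t\delta_t\sum_kc_{t,k}W_{t,k}\mathbf z_{t,k}, \tag{3}$$

$$\bar R_{t+1}\doteq\bar R_t+\eta\alpha_t\delta_t\sum_kc_{t,k}W_{t,k}, \tag{4}$$

where $\delta_t\doteq R_{t+1}-\bar R_t+\mathbf w_t^\top(\mathbf x_{t+1}-\mathbf x_t)$.

The coefficients are learned from the same trajectory. Draw standard Gaussian vectors $\mathbf p\in\mathbb R^{d+1}$ and $\mathbf q\in\mathbb R^{d+2}$ once, independently of each other and of the trajectory. With parentheses denoting stacked column vectors, let

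$$\boldsymbol\psi_t\doteq(R_{t+1},\,-1,\,\mathbf x_{t+1}-\mathbf x_t),\qquad y_{t,k}\doteq W_{t,k}\,[\mathbf p^\top(\eta,\mathbf z_{t,k})]\,[\mathbf q^\top\boldsymbol\psi_t].$$

Epoch $i\ge0$ consists of the times $2^i\le t<2^{i+1}$ and has a depth $n_i$. Let $\hat s_k$ be the average of $y_{t,k}$ over this epoch, and write $\Delta^2\hat s_k\doteq\hat s_{k+2}-2\hat s_{k+1}+\hat s_k$. For $c=(c_0,\dots,c_{n_i})$, put

$$(\hat{\mathbf H}_ic)_j\doteq\frac1{j!}\sum_kc_k\,\Delta^2\hat s_{j+k}\quad(0\le j\le n_i),\qquad \|c\|_*^2\doteq\sum_k(k!\,c_k)^2.$$

At the end of the epoch, compute

$$c^{(i)}\doteq\operatorname*{arg\,min}_{c:\ \sum_kc_k=1}\ |\hat{\mathbf H}_ic|^2+\varepsilon_i^2\|c\|_*^2,\qquad \varepsilon_i\doteq(i+1)2^{-i/2}. \tag{5}$$

Use $c_t\doteq c^{(i)}$ throughout epoch $i+2$, and $c_t\doteq(1,0,\dots)$ for $t<4$. The factorials keep the correction weights bounded however large the depth is. The delay makes $c_t$ nearly independent of the data that it multiplies.

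At depth $n$, a time step costs $O(d+n)$ operations for $\lambda<1$ and $O(dn)$ for $\lambda=1$. Problem (5) is one linear system of size $n+1$, and it is solved about $\log_2t$ times in $t$ steps.

Let $\ell$ be the degree of the minimal polynomial of the matrix $\mathbf P$, so that $\ell\le\min(|\mathcal S|,\operatorname{rank}\mathbf P+1)$.

**Assumption 3.** *We have $\eta>0$, and the $\alpha_t>0$ are deterministic with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The depths are deterministic, and $n_i\ge2\ell-1$ for all large $i$.*

Any sequence $n_i\to\infty$ qualifies, however slowly it grows, so $\ell$ need not be known.

**Theorem 1.** *Under Assumptions 1–3, for every feature matrix, every $\lambda\in[0,1]$, and every $S_0,\mathbf w_0,\bar R_0$, Extrapolated Differential TD(λ) (3)–(5) satisfies the following with probability 1:*

1. *$\bar R_t$ converges to $r(\pi)$.*
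2. *$\mathbf w_t$ converges to an on-policy fixed point $\mathbf w_\infty$.*
3. *We have $\tau_\lambda<1$ and*
$$\operatorname{Err}(\mathbf w_\infty)\le\frac1{\sqrt{1-\tau_\lambda^2}}\,\min_{\mathbf w}\operatorname{Err}(\mathbf w).$$
*Moreover $\tau_1=0$, so for $\lambda=1$ the limit is a best approximation of $\mathbf v$.*
4. *If $\alpha_t=\log(t+2)/(t+2)$, then $|\bar R_t-r(\pi)|+|\mathbf w_t-\mathbf w_\infty|=o(t^{-1/2}\log^2t)$.*
5. *The correction weights are bounded: $\sup_t\sum_k|c_{t,k}|W_{t,k}<\infty$.*

*Proof.* We first combine the updates and compute their steady-state expectations. Next we treat the fixed point and its error. We then control the noise and the learned coefficients, and finally prove convergence.

Throughout, we condition on $S_0,\mathbf p,\mathbf q$ and let $\mathcal F_t\doteq\sigma(S_0,A_0,R_1,\dots,S_t)$. Constants $K$ may depend on the problem, the algorithm's parameters, and $S_0,\mathbf p,\mathbf q$, but not on $t,i,j,k$. When $\lambda=1$, we replace $\mathbf x(s)$ by $\mathbf x(s)-\mathbf x(S_0)$. This changes neither the algorithm, nor the solutions of (2), nor $\mathbf Q\mathbf X$. In that case we may therefore assume $\mathbf x_0=0$.

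**Step 1: The combined update.** Put $\mathbf u_t\doteq(\bar R_t,\mathbf w_t)$ and $\mathbf G_{t,k}\doteq W_{t,k}(\eta,\mathbf z_{t,k})\boldsymbol\psi_t^\top$. Since $\delta_t=\boldsymbol\psi_t^\top(1,\mathbf u_t)$,

$$\mathbf u_{t+1}=\mathbf u_t+\alpha_t\sum_kc_{t,k}\mathbf G_{t,k}\,(1,\mathbf u_t). \tag{6}$$

Also $y_{t,k}=\mathbf p^\top\mathbf G_{t,k}\mathbf q$ and $|\mathbf G_{t,k}|\le K(k+1)C^k$. Let $\mathbf G_k$ be the expectation of $\mathbf G_{t,k}$ under the two-sided stationary behavior process, with sums and products no longer cut off at time 0.

**Step 2: The steady-state expectations.**

**Lemma 1.** *We have $\mathbf G_k=\mathbf G+k\mathbf G'+\mathbf E_k$, where the minimal polynomial $m$ of the sequence $\mathbf E$ has degree at most $2\ell-1$ and $m(1)\ne0$. There are vectors $\mathbf h,\mathbf h'$ such that, for all $\kappa\in\mathbb R$ and $\mathbf u=(\bar R,\mathbf w)$,*

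$$(\mathbf G+\kappa\mathbf G')(1,\mathbf u)=\Big(\eta(r(\pi)-\bar R),\ \ (r(\pi)-\bar R)(\mathbf h+\kappa\mathbf h')+\mathbf X^\top\mathbf D\mathbf L(\mathbf v-\mathbf X\mathbf w)\Big). \tag{7}$$

*Proof.* By (1), the vector of expected TD errors under $\pi$ is

$$\mathbf f\doteq(r(\pi)-\bar R)\mathbf 1+(\mathbf I-\mathbf P)(\mathbf v-\mathbf X\mathbf w).$$

Multiplying by $W_{t,k}$ changes the measure to one in which $A_{t-k},\dots,A_t$ are drawn from $\pi$. Under that measure, $S_{t-j}$ has law $\boldsymbol\nu_{k-j}$ for $j\le k$, where $\boldsymbol\nu_i^\top\doteq\mathbf d_b^\top\mathbf P^i$. Hence

$$\mathbf G_k(1,\mathbf u)=\Big(\eta\,\boldsymbol\nu_k^\top\mathbf f,\ \ \sum_{j=0}^k\lambda^j\mathbf X^\top\operatorname{diag}(\boldsymbol\nu_{k-j})\mathbf P^j\mathbf f+\lambda^{k+1}\mathbf Z\mathbf P^k\mathbf f\Big). \tag{8}$$

For $\lambda<1$, column $s$ of $\mathbf Z$ is the stationary behavior expectation of $\mathbf z_{t-1}\mathbb 1\{S_t=s\}$. For $\lambda=1$, $\mathbf Z=0$.

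The generating functions in $k$ of the three terms of (8) are

$$\eta\,\mathbf d_b^\top(\mathbf I-\zeta\mathbf P)^{-1}\mathbf f,\qquad \mathbf X^\top\operatorname{diag}\big((\mathbf I-\zeta\mathbf P^\top)^{-1}\mathbf d_b\big)(\mathbf I-\lambda\zeta\mathbf P)^{-1}\mathbf f,\qquad \lambda\mathbf Z(\mathbf I-\lambda\zeta\mathbf P)^{-1}\mathbf f.$$

Let $\theta_1,\dots,\theta_\ell$ be the roots of the minimal polynomial of $\mathbf P$, with multiplicity. By Assumption 1, we can take $\theta_1=1$ and $|\theta_i|<1$ for $i>1$. The matrix $\prod_i(1-\theta_i\zeta)\,(\mathbf I-\zeta\mathbf P)^{-1}$ is a polynomial in $\zeta$ of degree at most $\ell-1$. Multiplying any of the three generating functions by $\prod_i(1-\theta_i\zeta)(1-\lambda\theta_i\zeta)$ therefore gives a polynomial of degree at most $2\ell-1$. Its coefficient of $\zeta^{2\ell+j}$ vanishes for every $j\ge0$. As the vectors $(1,\mathbf u)$ span $\mathbb R^{d+2}$, it follows that

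$$\chi(\zeta)\doteq\prod_{i=1}^\ell(\zeta-\theta_i)(\zeta-\lambda\theta_i)$$

annihilates $(\mathbf G_k)$.

The root 1 of $\chi$ is simple for $\lambda<1$ and double for $\lambda=1$. All other roots lie in the open unit disc. Splitting $\chi$ into the two corresponding coprime factors gives the stated decomposition, with $\mathbf E_k\to0$.

To identify the affine part, insert the two parts of $\mathbf f$ in (8). The first coordinate tends to $\eta(r(\pi)-\bar R)$. Since $\mathbf P^j(\mathbf I-\mathbf P)\to0$ geometrically and $\boldsymbol\nu_i\to\mathbf d_\pi$, the second part of $\mathbf f$ contributes $\mathbf X^\top\mathbf D\mathbf L(\mathbf v-\mathbf X\mathbf w)+o(1)$ to the other coordinates. The first part contributes $r(\pi)-\bar R$ times

$$\sum_{j=0}^k\lambda^j\mathbf X^\top\boldsymbol\nu_{k-j}+\lambda^{k+1}\mathbf Z\mathbf 1=\mathbf h+k\mathbf h'+o(1).$$

For $\lambda<1$, this holds with $\mathbf h=\mathbf X^\top\mathbf d_\pi/(1-\lambda)$ and $\mathbf h'=0$. For $\lambda=1$, it holds with $\mathbf h'=\mathbf X^\top\mathbf d_\pi$ and $\mathbf h=\mathbf h'+\sum_{i\ge0}\mathbf X^\top(\boldsymbol\nu_i-\mathbf d_\pi)$. The two sides of (7) are affine in $\kappa$, and their difference tends to zero along the integers. They are therefore equal. ∎

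**Step 3: The fixed point and its error.** Let $\mathcal N\doteq\{\mathbf w:\mathbf X\mathbf w\in\mathbb R\mathbf 1\}$ and $\mathcal V\doteq\mathcal N^\perp$. The stochastic matrix $\mathbf P^{(\lambda)}$ is irreducible and preserves $\mathbf d_\pi$. Thus

$$\mathbf y^\top\mathbf D\mathbf L\mathbf y=\tfrac12\sum_{s,s'}d_\pi(s)P^{(\lambda)}(s,s')\big(y(s)-y(s')\big)^2 \tag{9}$$

is positive unless $\mathbf y$ is constant. So $\mathbf A\doteq\mathbf X^\top\mathbf D\mathbf L\mathbf X$ is positive definite on $\mathcal V$. Since $\mathbf d_\pi^\top\mathbf L=0$, the range of $\mathbf X^\top\mathbf D\mathbf L$ lies in $\mathcal V$. Hence (2) has a unique solution $\mathbf w^*\in\mathcal V$, and its full solution set is $\mathbf w^*+\mathcal N$.

The error bound follows by Tsitsiklis and Van Roy's argument. For a solution $\mathbf w$ of (2), let $\mathbf y\doteq\mathbf v-\mathbf Q\mathbf X\mathbf w$. Since $\mathbf Q\mathbf L=\mathbf L\mathbf Q=\mathbf L$ and $\mathbf Q$ is $\mathbf D$-self-adjoint, (2) gives $\Pi^\circ\mathbf L\mathbf y=0$. Thus $\Pi^\circ\mathbf y=\Pi^\circ(\mathbf I-a\mathbf L)\mathbf y$ for every $a$, and

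$$\|\mathbf y\|_{\mathbf D}^2=\|\Pi^\circ\mathbf y\|_{\mathbf D}^2+\|\mathbf v-\Pi^\circ\mathbf v\|_{\mathbf D}^2\le\tau_\lambda^2\|\mathbf y\|_{\mathbf D}^2+\min_{\mathbf w'}\operatorname{Err}(\mathbf w')^2.$$

By (9), $\mathbf I-a\mathbf L$ is a strict contraction on the range of $\mathbf Q$ for small $a>0$. Also $\Pi^\circ(\mathbf I-a\mathbf L)=\Pi^\circ(\mathbf I-a\mathbf L)\mathbf Q$. So $\tau_\lambda<1$. For $\lambda=1$ we have $\mathbf L=\mathbf Q$, and $a=1$ gives $\tau_1=0$. Claim 3 therefore follows from claim 2.

**Step 4: The noise.** With $B\doteq4C$, there is a $\beta<1$ such that

$$\big|\mathbb E[\mathbf G_{t,k}\mid\mathcal F_{t-j}]-\mathbf G_k\big|\le KB^k\beta^j\qquad(0\le j\le t,\ k\ge0). \tag{10}$$

To see this, choose $\beta^2\in[1/2,1)$ larger than a geometric mixing rate of the behavior chain, and larger than $\lambda$ if $\lambda<1$.

If $k>j/2$, then $2^k\beta^j\ge1$, and (10) follows from $|\mathbf G_{t,k}|\le K(k+1)C^k$.

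If $k\le j/2$, drop from the trace all terms before time $t-\lfloor j/2\rfloor$, in both the actual and the stationary process. This changes $\mathbf G_{t,k}$ by at most $KC^k\beta^j$, and not at all when $\lambda=1$. What remains is a function of the trajectory from time $t-\lfloor j/2\rfloor$ onward. Given $\mathcal F_{t-j}$, that trajectory is within $K\beta^j$ of stationary in total variation. This proves (10).

We use (10) through the following case of McLeish's (1975) inequality.

**Lemma 2.** *Let $Y_t$ be $\mathcal F_{t+1}$-measurable, with $|Y_t|\le M$ and $|\mathbb E[Y_t\mid\mathcal F_{t-j}]|\le M\beta^j$ for $0\le j\le t$, where $0<\beta<1$. If the $a_t$ are deterministic and square-summable, then $\sum_ta_tY_t$ converges almost surely, and its $L^2$ norm is at most $K_\beta M(\sum_ta_t^2)^{1/2}$.*

*Proof.* It suffices to treat scalars. Write $Y_t=\mathbb E[Y_t\mid\mathcal F_0]+\sum_{j=0}^tD_{t,j}$, where

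$$D_{t,j}\doteq\mathbb E[Y_t\mid\mathcal F_{t+1-j}]-\mathbb E[Y_t\mid\mathcal F_{t-j}].$$

For fixed $j$, the $D_{t,j}$ are martingale differences bounded by $2M\beta^{j-1}$. Apply Doob's inequality for each $j$ and sum over $j$. Bound the terms $|\mathbb E[Y_t\mid\mathcal F_0]|\le M\beta^t$ by Cauchy–Schwarz. This gives

$$\Big\|\sup_{T'\ge T}\Big|\sum_{t=T}^{T'}a_tY_t\Big|\Big\|_{L^2}\le K_\beta M\Big(\sum_{t\ge T}a_t^2\Big)^{1/2}.$$

Taking $T=0$ gives the bound. Letting $T\to\infty$ shows that the partial sums are almost surely Cauchy. ∎

**Step 5: The learned coefficients.** Let $c^*$ be the coefficient vector of $m/m(1)$. Its entries sum to one, and it annihilates $\mathbf E$. The next lemma shows that (5) does almost as well.

**Lemma 3.** *Almost surely, for all large $i$,*

$$\|c^{(i)}\|_*\le\sqrt2\,\|c^*\|_*\qquad\text{and}\qquad\Big|\sum_kc^{(i)}_k\mathbf E_k\Big|\le K\varepsilon_i.$$

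*Proof.* Let $s_k\doteq\mathbf p^\top\mathbf G_k\mathbf q$ and $e_k\doteq\mathbf p^\top\mathbf E_k\mathbf q$, so that $\Delta^2s=\Delta^2e$. Define $\mathbf H_i$ like $\hat{\mathbf H}_i$, with $s$ in place of $\hat s$. Take $i$ large enough that $n_i\ge2\ell-1$.

First, $e$ has minimal polynomial $m$ for almost every $(\mathbf p,\mathbf q)$. Its minimal polynomial divides $m$. For each of the finitely many proper monic divisors $g$ of $m$, some term of $g\cdot\mathbf E$ is a nonzero matrix $\mathbf M$, and $\mathbf p^\top\mathbf M\mathbf q\ne0$ almost surely.

Second, we claim that

$$\Big|\sum_kc_k\mathbf E_k\Big|\le K|\mathbf H_ic|, \tag{11}$$

with $K$ independent of $c$ and $i$. Both $\sum_kc_k\mathbf E_k$ and the first $\deg m$ entries of $\mathbf H_ic$ are linear functions of $c$ modulo $m$, and these functions do not depend on $i$. Suppose those entries vanish. The sequence $((\zeta-1)^2c)\cdot e$ is then annihilated by $m$ and begins with $\deg m$ zeros, so it is zero. Hence $m$ divides $(\zeta-1)^2c$. Since $m(1)\ne0$, it divides $c$. The Euclidean norm of those entries is thus a norm on the finite-dimensional space $\mathbb R[\zeta]/(m)$, which proves (11).

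Third, by (10) and Lemma 2, the averages of epoch $i$ satisfy $\|\hat s_k-s_k\|_{L^2}\le KB^k2^{-i/2}$. Since $|c_k|\le\|c\|_*/k!$,

$$|(\hat{\mathbf H}_i-\mathbf H_i)c|\le\Xi_i\|c\|_*,\qquad \Xi_i\doteq\sum_{j,k\le n_i}\frac{|\Delta^2\hat s_{j+k}-\Delta^2s_{j+k}|}{j!\,k!}.$$

Because $\sum_{j,k}B^{j+k}/(j!\,k!)<\infty$, we have $\|\Xi_i\|_{L^2}\le K2^{-i/2}$. Thus $\Pr(\Xi_i>\varepsilon_i)\le K/(i+1)^2$. By the Borel–Cantelli lemma, $\Xi_i\le\varepsilon_i$ for all large $i$.

For such $i$, the vector $c^*$ is feasible in (5) and $\mathbf H_ic^*=0$. Therefore

$$|\hat{\mathbf H}_ic^{(i)}|^2+\varepsilon_i^2\|c^{(i)}\|_*^2\le|\hat{\mathbf H}_ic^*|^2+\varepsilon_i^2\|c^*\|_*^2\le2\varepsilon_i^2\|c^*\|_*^2.$$

This gives the first inequality of the lemma. It also gives $|\mathbf H_ic^{(i)}|\le2\sqrt2\,\varepsilon_i\|c^*\|_*$, and (11) then gives the second. ∎

In particular, $\sup_t\|c_t\|_*<\infty$ almost surely. Claim 5 follows, because $\sum_k|c_{t,k}|W_{t,k}\le C\exp(C)\|c_t\|_*$. The numbers $\kappa_t\doteq\sum_kk\,c_{t,k}$ are bounded for the same reason.

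**Step 6: Convergence.** We use a deterministic lemma of a standard type (cf. Kushner & Clark 1978). Call a sequence *negligible* if it is the sum of a sequence tending to zero and a sequence $(Y_t)$ for which $\sum_t\alpha_tY_t$ converges.

**Lemma 4.** *In a finite-dimensional inner-product space, let*

$$\mathbf e_{t+1}=\mathbf e_t+\alpha_t(-\mathbf A_t\mathbf e_t+\mathbf U_t\mathbf e_t+\boldsymbol\xi_t). \tag{12}$$

*Suppose that $\mathbf A_t$ and $\mathbf U_t$ are bounded, that $\mathbf U_t$ and $\boldsymbol\xi_t$ are negligible, and that $\langle\mathbf e,\mathbf A_t\mathbf e\rangle\ge\gamma|\mathbf e|^2$ for some $\gamma>0$ and all $t,\mathbf e$. Then $\mathbf e_t\to0$.*

*Proof.* Let $M$ bound $|\mathbf A_t|+|\mathbf U_t|$. Fix $a>0$ with $4aM\le1$ and $20aM^2\le\gamma$. Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, all late times can be split into consecutive blocks $[T,T')$ on which the step sizes sum to between $a$ and $2a$. Within a block, all partial sums of $\alpha_t\mathbf U_t$ and $\alpha_t\boldsymbol\xi_t$ are $o(1)$ as $T\to\infty$.

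The quantity $\mu\doteq\max_{T\le t\le T'}|\mathbf e_t-\mathbf e_T|$ satisfies $\mu\le2aM(|\mathbf e_T|+\mu)+o(1)$. So $\mu\le4aM|\mathbf e_T|+o(1)$. Summing (12) over the block gives

$$\Big|\mathbf e_{T'}-\Big(\mathbf I-\sum\alpha_t\mathbf A_t\Big)\mathbf e_T\Big|\le\big(8a^2M^2+o(1)\big)|\mathbf e_T|+o(1).$$

Also $|\mathbf I-\sum\alpha_t\mathbf A_t|\le(1-2\gamma a+4a^2M^2)^{1/2}\le1-\gamma a+2a^2M^2$. Hence

$$|\mathbf e_{T'}|\le\big(1-\gamma a/2+o(1)\big)|\mathbf e_T|+o(1).$$

So $\mathbf e_T\to0$ along the block endpoints, and the bound on $\mu$ extends this to all times. ∎

Let $\mathbf J$ be the orthogonal projection onto $\mathbb R\times\mathcal V$. Put $\mathbf u^*\doteq(r(\pi),\mathbf w^*)$ and $\mathbf e_t\doteq\mathbf J\mathbf u_t-\mathbf u^*$. Since $\mathbf x_{t+1}-\mathbf x_t\in\mathcal V$, the TD error depends on $\mathbf u_t$ only through $\mathbf J\mathbf u_t$. Decompose

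$$\sum_kc_{t,k}\mathbf G_{t,k}=\mathbf G+\kappa_t\mathbf G'+\mathbf N_t,\qquad \mathbf N_t\doteq\sum_kc_{t,k}\mathbf E_k+\mathbf Y_t,\qquad\mathbf Y_t\doteq\sum_kc_{t,k}(\mathbf G_{t,k}-\mathbf G_k).$$

By (6) and (7), $\mathbf e_t$ satisfies (12) with

$$\mathbf A_t(e_R,\mathbf e_w)\doteq(\eta e_R,\ e_R\mathbf h_t+\mathbf A\mathbf e_w),\qquad \mathbf U_t\mathbf e\doteq\mathbf J\mathbf N_t(0,\mathbf e),\qquad\boldsymbol\xi_t\doteq\mathbf J\mathbf N_t(1,\mathbf u^*),$$

where $\mathbf h_t$ is the projection of $\mathbf h+\kappa_t\mathbf h'$ onto $\mathcal V$. On almost every path, $\mathbf h_t$ and $\mathbf N_t$ are bounded. Give $\mathbb R\times\mathcal V$ the squared norm $\Lambda e_R^2+|\mathbf e_w|^2$. Then

$$\langle\mathbf e,\mathbf A_t\mathbf e\rangle=\Lambda\eta e_R^2+e_R\mathbf h_t^\top\mathbf e_w+\mathbf e_w^\top\mathbf A\mathbf e_w.$$

Because $\mathbf A$ is positive definite on $\mathcal V$, this form is uniformly positive definite once $\Lambda$ is large enough for the path in question.

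It remains to show that $\mathbf N_t$ is negligible. Lemma 3 gives

$$\sum_kc_{t,k}\mathbf E_k=O(t^{-1/2}\log t). \tag{13}$$

Let $\mathbf Y_t'\doteq\mathbf Y_t\,\mathbb 1\{\|c_t\|_*\le\sqrt2\|c^*\|_*\}$. It is bounded by a deterministic constant, and almost surely it equals $\mathbf Y_t$ for all large $t$. By the delay, $c_t$ is $\mathcal F_{\lceil t/2\rceil}$-measurable. So for $j\le\lfloor t/2\rfloor$, (10) gives

$$|\mathbb E[\mathbf Y_t'\mid\mathcal F_{t-j}]|\le K\sum_k\frac{B^k}{k!}\beta^j\le K\beta^j.$$

For $\lfloor t/2\rfloor<j\le t$, the tower property gives the bound $K\beta^{\lfloor t/2\rfloor}\le K\beta^{j/2}$. Lemma 2 thus applies with $\sqrt\beta$ in place of $\beta$. For each deterministic square-summable sequence $(a_t)$,

$$\sum_ta_t\mathbf Y_t\quad\text{converges almost surely.} \tag{14}$$

Taking $a_t=\alpha_t$ shows that $\mathbf N_t$ is negligible. Lemma 4 gives $\mathbf J\mathbf u_t\to\mathbf u^*$, which proves claim 1.

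For claim 2 we must also control the component of $\mathbf w_t$ in $\mathcal N$. We adapt Wan et al.'s (2021) observation that the reward-rate estimate moves in step with the sum of the values. Let $\mathbf X\mathbf y=\sigma\mathbf 1$. If $\lambda=1$, then $\sigma=\mathbf y^\top\mathbf x_0=0$, so $\mathbf y^\top\mathbf w_t$ is constant. If $\lambda<1$, then $\mathbf y^\top\mathbf z_t=\sigma(1-\lambda^{t+1})/(1-\lambda)$. By (3)–(4), the increments of

$$\mathbf y^\top\mathbf w_t-\frac{\sigma\bar R_t}{\eta(1-\lambda)}$$

are $O(\lambda^t)$, because $\delta_t$ and the correction weights are bounded. In both cases $\mathbf y^\top\mathbf w_t$ converges, and its distance from the limit is $O(|\bar R_t-r(\pi)|)$ plus a geometrically small term. So $\mathbf w_t$ converges to a point of $\mathbf w^*+\mathcal N$. This proves claim 2, and with it claim 3.

For claim 4, let $\omega_t\doteq(t+2)^{1/2}/\log^2(t+2)$. Then $\omega_{t+1}/\omega_t=1+O(1/t)=1+o(\alpha_t)$. Thus $\omega_t\mathbf e_t$ satisfies (12), with $\mathbf U_t+o(1)$ in place of $\mathbf U_t$ and $\omega_{t+1}\boldsymbol\xi_t$ in place of $\boldsymbol\xi_t$. The last sequence is negligible by (13) and (14), since

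$$\omega_{t+1}t^{-1/2}\log t\to0\qquad\text{and}\qquad\sum_t\alpha_t^2\omega_{t+1}^2\le K\sum_t\frac1{(t+2)\log^2(t+2)}<\infty.$$

Lemma 4 gives $\omega_t\mathbf e_t\to0$. The preceding paragraph transfers this rate to the component in $\mathcal N$. □

**The on-policy theorem is a special case:** If $b=\pi$, then every $W_{t,k}$ equals 1. Since the coefficients sum to one, for $\lambda<1$ the updates (3)–(4) are those of Differential TD(λ) at every time step. Claims 1–3 are then Naik and Sutton's theorem, without its assumption of independent features. The exponent 1/2 in claim 4 cannot be raised, because a one-state MDP already poses the problem of estimating a mean from independent samples.

## 4 Two Examples

We now ask (1) what the negative coefficients gain, and (2) whether the dependence on the size of the MDP can be avoided. Both examples have two actions, *go* and *reset*, and reset always leads to state 0. The target policy always goes, and the behavior policy flips a fair coin. There is a single constant feature, so the state is hidden.

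In the first example the states are 0 and 1. Go keeps the state with probability $\theta=2^{-a}$, where $a>0$, and otherwise redraws it uniformly. The reward $R_{t+1}$ is $S_t$ plus an independent fair sign. Then $r(\pi)=1/2$ and $d_b(1)=1/2-g$, where $g=1/(4-2\theta)\ge1/4$. In the steady state,

$$\mathbb E[W_{t,k}R_{t+1}]=\tfrac12-g\theta^k.$$

The two coefficients $(-\theta,1)/(1-\theta)$ cancel the bias exactly. Nonnegative coefficients, which include Hu and Wager's (2023) single product of a chosen length, must trade bias against variance.

**Proposition 1.** *In this MDP with stationary data, let $\hat r\doteq T^{-1}\sum_{t=1}^T\sum_kc_kW_{t,k}R_{t+1}$. Here the finitely many $c_k\ge0$ are deterministic, sum to one, and may depend on $T$ and $\theta$. Then the root mean squared error of $\hat r$ is at least $\frac18T^{-a/(1+2a)}$.*

*Proof.* Conditioning on the states and actions shows that

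$$\operatorname{Var}\hat r\ge T^{-1}\,\mathbb E\Big(\sum_kc_kW_{t,k}\Big)^2\ge T^{-1}\sum_kc_k^22^{k+1}.$$

Let $n\doteq\lfloor(\log_2T)/(1+2a)\rfloor$. If $\sum_{k<n}c_k\ge1/2$, the bias has magnitude at least $\theta^n/8$. Otherwise $\sum_{k\ge n}c_k\ge1/2$, and Cauchy–Schwarz gives $\operatorname{Var}\hat r\ge2^n/(4T)$. Either case gives the claim. □

For $\theta=0.9$, the exponent in this bound is about 0.12. Theorem 1 gives exponent 1/2 for every $\theta$.

In the second example the states are $0,\dots,2n$. Go leads from $s$ to $s+1$, except that from $2n$ it leads to 0 or 1 with equal probability. Given the states and actions, the rewards are independent signs with mean $f(S_t)$. We compare two versions. In one, $f=0$. In the other, $f(2n)=1$, $f(n)=-2^{-n}$, and $f=0$ elsewhere. This is a variant of the familiar combination lock.

**Proposition 2.** *The reward rates of the two versions differ by at least $1/(2|\mathcal S|)$. Yet $n$ consecutive action–reward pairs have the same steady-state law in both. Starting from state 0, the laws of the first $T$ pairs are within $T2^{-n}$ in total variation.*

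*Proof.* We have $d_\pi(s)=1/(2n+\frac12)$ for $s\ge1$, which gives the first claim.

For the second, $d_b(s+1)=d_b(s)/2$ for $1\le s<2n$. Condition on the actions at times $t,\dots,t+n-1$, and let $0\le j<n$. The conditional mean of $f(S_{t+j})$ is zero unless the first $j$ actions are all go. In that case it equals $d_b(2n-j)-2^{-n}d_b(n-j)$, which is again zero. Visits to $\{n,2n\}$ are at least $n$ steps apart, so at most one $f(S_{t+j})$ is nonzero. Any sign pattern $(\sigma_j)$ therefore has conditional probability

$$2^{-n}\,\mathbb E\Big[\prod_j\big(1+\sigma_jf(S_{t+j})\big)\,\Big|\,\text{actions}\Big]=2^{-n},$$

as it does when $f=0$.

Finally, the two versions can be coupled to agree until the first visit to state $n$. That visit requires $n$ consecutive go actions, and a union bound gives the last claim. □

A method whose limit depends only on the steady-state law of a window of observations thus needs a window of length at least about $|\mathcal S|/2$. With depth $2|\mathcal S|-1$, ours uses $4|\mathcal S|+1$ consecutive transitions on this problem. The last claim shows that any method may need exponentially many samples in $|\mathcal S|$ before it becomes accurate.

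## 5 Conclusions and Future Work

We showed that the guarantees of on-policy linear Differential TD(λ) extend to any covering behavior policy once the updates are reweighted by a learned extrapolation. The reward rate is exact, the fixed point is the on-policy one, and the rate is nearly parametric. At λ = 1, the limit is the best approximation that the features allow.

The rate is asymptotic and holds for each finite MDP separately. It is not uniform in the number of states, and both Proposition 2 and Hu and Wager's (2023) minimax bound show that it cannot be. A natural next step is a finite-sample bound in terms of the few slowest modes of $\mathbf P$, together with a guarantee for depths below $2\ell-1$. We have not tested the algorithm empirically, and its extension to control remains open.
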